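\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\Rup}{\overline{R}}
\newcommand{\cobar}{\overline{\operatorname{co}}}
\newcommand{\IP}{\mathcal{IP}}
\newcommand{\ipscore}{\operatorname{IP-Score}^*}

\title{A Short Proof of the Maximum Entropy Principle\\ for Imprecise Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

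\begin{document}
\maketitle

\begin{abstract}
Why should a forecaster who has to do well in each of several climates simply
forecast for their hardest mixture? Fr\"ohlich and Williamson showed that this
is optimal, even among imprecise forecasts, whenever the hardest mixture
recommends unique actions. Their proof rests on a minimax theorem for randomized
actions. The established alternative is a limiting argument, which needs a
regularity property of Bayes rules. We prove the full statement from the
definitions, using neither. If the proposed forecast lost more than the maximum
entropy under some probability of the data model, then mixing in a little of that
probability would make \textit{every} forecast lose more than the maximum
entropy, which is impossible. The same argument shows that all optimal forecasts
recommend the same actions. We also shorten the proofs that strict propriety
fails and that the optimal forecast can be miscalibrated.
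\end{abstract}

\section{Introduction}
A predictor often has to serve several populations at once. Its data are then
described by an \textit{imprecise probability} (IP), that is, by a nonempty set
of probabilities \citep{walley1991}, and a cautious way to judge the predictor is
by its largest expected loss over this set. \citet{fw2024} built a theory of
scoring rules and calibration on this criterion, in which the forecasts may be
imprecise as well. Their main result (Proposition~2.10) identifies an optimal
forecast: take a probability of maximum conditional entropy in the closed convex
hull of the set, and condition it on the features. This works provided that the
resulting action recommendations are unique. The result connects their theory to
distributionally robust optimization, and it underlies the way they train their
models.

The existing proofs of statements of this kind follow one of two routes. The
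first, taken by \citet{fw2024}, admits randomized decision rules, obtains a
saddle point from a minimax theorem \citep{gd2004}, and then removes the
randomization. The second follows Bayes rules along a path of probabilities and
passes to a limit, which requires a regularity condition \citep{vp1984,ft2016}.
Section~\ref{sec:related} examines both.

Our contribution is a proof of the full result that needs only the linearity of
expectation and the fact that finitely many strict inequalities survive a small
perturbation (Section~\ref{sec:maxent}). The perturbation is an old device: it is
one step in the inductive proof of the minimax theorem by \citet{loomis1946}. Our
observation is that this one step suffices. In Section~\ref{sec:propriety} we
remove the other appeal to game theory in the proofs of \citet{fw2024}, and in
Section~\ref{sec:calibration} we verify their example of miscalibration by hand.

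First some notation. Let $\Omega$ be a set with $2\le k<\infty$ elements,
$\Delta^k$ the set of probabilities on it, and $\IP$ the collection of nonempty
subsets of $\Delta^k$. A \textit{gamble} is a function $Z:\Omega\to\mathbb{R}$,
and its \textit{upper expectation} under $\mP\in\IP$ is
$\Rup_\mP(Z)\coloneqq\sup_{P\in\mP}\E_P[Z]$. With $\cobar(\mP)$ denoting the
closed convex hull, we have
\begin{equation}\label{eq:hull}
  \E_P[Z]\le\Rup_\mP(Z)\qquad\text{for all }P\in\cobar(\mP),
\end{equation}
because the probabilities satisfying this inequality form a closed convex set
that contains $\mP$.

\section{IP Scoring Rules}\label{sec:scoring}
We work in the setting of \citet{fw2024}. Thus $\Omega=\mX\times\mY$, and the
feature $X$ is the first coordinate. An agent has a finite set $\mA$ of actions
and an arbitrary loss function $\ell:\mA\times\Omega\to\mathbb{R}$. A set
$\mQ\in\IP$ \textit{recommends} an action $a^*_\mQ$ that minimizes
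$\Rup_\mQ(\ell(a,\cdot))$ over $a\in\mA$, with ties resolved by any fixed rule.
The IP scoring rule is $S_\ell(\mQ,\omega)\coloneqq\ell(a^*_\mQ,\omega)$. We
identify a probability $P$ with the set $\{P\}$.

A \textit{forecast} is any map $\mQ:\mX\to\IP$, and we call the gamble
$\omega\mapsto S_\ell(\mQ(X(\omega)),\omega)$ its \textit{score}. Let $\mS$ be
the set of scores of all forecasts. A score is determined by one action for each
$x\in\mX$, so $\mS$ is finite.

\begin{definition}[\citealp{fw2024}]\label{def:entropy}
Under a data model $\mP\in\IP$, a forecast is optimal if its score attains
\[
  \ipscore(\ell,\mP)\coloneqq\min_{W\in\mS}\Rup_\mP(W).
\]
The conditional entropy of $P\in\Delta^k$ is the expected score, under $P$, of
the forecast $x\mapsto P(\cdot|X=x)$:
\[
  H_\ell(P|X)\coloneqq\E_P[S_\ell(P(\cdot|X),\omega)].
\]
\end{definition}
Where $P(X=x)=0$, this forecast may be chosen arbitrarily, with no effect on the
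entropy. Note that $\mP$ need not be finite, closed or convex.

\subsection{Optimal Forecasts via a Single Mixture}\label{sec:maxent}
Apart from its last sentence, which the proof yields at no extra cost, the
following is Proposition~2.10 of \citet{fw2024}.

\begin{proposition}[Maximum entropy principle]\label{prop:main}
Let $\mP\in\IP$, and let $P^*$ be any maximizer of $H_\ell(\cdot|X)$ over
$\cobar(\mP)$. Assume for every $x\in\mX$ that $P^*(X=x)>0$ and that
$a\mapsto\E_{P^*(\cdot|X=x)}[\ell(a,\omega)]$ has exactly one minimizer. Then the
precise forecast $f^*(x)\coloneqq P^*(\cdot|X=x)$ satisfies
\begin{equation}\label{eq:main}
  \ipscore(\ell,\mP)=\Rup_\mP\bigl(S_\ell(f^*(X),\omega)\bigr)
  =\E_{P^*}[S_\ell(f^*(X),\omega)].
\end{equation}
Moreover, every optimal forecast has the same score as $f^*$.
\end{proposition}

\begin{proof}
Let $Z$ be the score of $f^*$, and let $h\coloneqq\E_{P^*}[Z]=H_\ell(P^*|X)$. If
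a forecast recommends $a_x$ at $x$, then its score $W$ has
$\E_{P^*}[W]=\sum_x P^*(X=x)\,\E_{f^*(x)}[\ell(a_x,\omega)]$. By assumption, each
summand is minimized by the action that $f^*$ recommends and by no other. Hence
\begin{equation}\label{eq:strict}
  \E_{P^*}[W]>h\qquad\text{for all }W\in\mS\setminus\{Z\}.
\end{equation}
Suppose that $\E_P[Z]>h$ for some $P\in\mP$. Since $\mS$ is finite, for a small
enough $t\in(0,1)$ the mixture $P_t\coloneqq(1-t)P^*+tP\in\cobar(\mP)$ satisfies
\begin{equation}\label{eq:mix}
  \E_{P_t}[W]=(1-t)\,\E_{P^*}[W]+t\,\E_P[W]>h\qquad\text{for all }W\in\mS,
\end{equation}
by \eqref{eq:strict} if $W\ne Z$ and by the choice of $P$ if $W=Z$. But
$H_\ell(P_t|X)$ is by definition one of these expectations, which contradicts the
maximality of $h$. So $\Rup_\mP(Z)\le h$. Now \eqref{eq:hull}, applied to $P^*$,
and \eqref{eq:strict} give $\Rup_\mP(Z)=h<\Rup_\mP(W)$ for all
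$W\in\mS\setminus\{Z\}$.
\end{proof}

Informally, $Z$ is the only score that keeps the entropy down at $P^*$. If the
data model could raise the expectation of $Z$, it could raise the entropy. The sum
in the proof also shows that a forecast with score $Z$ must recommend the same
actions as $f^*$, so the optimal actions are unique.

\begin{remark}[The mixing weight and the existence of $P^*$]\normalfont
The weight $t$ can be written down. If $\mS=\{Z\}$, any $t\in(0,1)$ works.
Otherwise, let $\gamma>0$ be the smallest gap in \eqref{eq:strict} and let
$D\coloneqq\max\ell-\min\ell$. For $W\neq Z$ we have
$\E_{P_t}[W]-h\ge(1-t)\gamma-tD$, so every $0<t<\gamma/(\gamma+D)$ works,
whatever $P$ is. The proposition takes $P^*$ as given, but a maximizer always
exists: conditioning on $X$ shows that $H_\ell(P|X)=\min_{W\in\mS}\E_P[W]$, which
is continuous on the compact set $\cobar(\mP)$.
\end{remark}

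Uniqueness enters the proof in \eqref{eq:strict}, and convexity enters in
\eqref{eq:mix}. The example in Appendix~\ref{app:hypotheses} shows that
\eqref{eq:main} can fail without either of them.

\subsection{Failure of Strict Propriety}\label{sec:propriety}
\citet[Proposition~2.7.1]{fw2024} also show that, for every loss function, some
data model is matched in performance by a precise constant forecast. Their proof
combines a lemma on the differentiability of the entropy with Theorem~6.2 of
\citet{gd2004}. The pigeonhole principle can replace both.

\begin{proposition}\label{prop:propriety}
For every loss function $\ell$ there are distinct $P,P'\in\Delta^k$ such that
$\mP\coloneqq\{P,P'\}$ satisfies
$\Rup_\mP(S_\ell(\mP,\omega))=\Rup_\mP(S_\ell(P,\omega))$.
\end{proposition}
See Appendix~\ref{app:propriety} for the argument. As $P\ne P'$, the two
forecasts have different closed convex hulls, so strict propriety fails even if
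sets with the same hull are identified.

\section{IP Calibration}\label{sec:calibration}
After seeing $X$, a forecaster who uses $f^*$ anticipates the loss
$\E_{f^*(X)}[Z]$, where $Z$ is again the score of $f^*$. The forecast is
\textit{sub-calibrated} if no probability in the data model makes this an
underestimate on average:
\[
  \Rup_\mP\bigl(Z-\E_{f^*(X)}[Z]\bigr)\le0.
\]
\citet[Proposition~3.5]{fw2024} show by a weather example that the optimal
forecast can violate this inequality. To locate the maximum entropy probability
in that example they use computer algebra. The following test avoids this.

\begin{proposition}\label{prop:test}
Let $P^\circ\in\cobar(\mP)$ satisfy the positivity and uniqueness assumptions of
Proposition~\ref{prop:main}, and let $Z$ be the score of the forecast
$P^\circ(\cdot|X)$. Then $P^\circ$ maximizes $H_\ell(\cdot|X)$ over $\cobar(\mP)$
if and only if $\E_P[Z]\le\E_{P^\circ}[Z]$ for all $P\in\mP$.
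\end{proposition}
Appendix~\ref{app:test} contains the proof; the ``if'' direction is the classical
way of verifying that a prior is least favorable. For a data model with finitely
many groups, the test asks for one expectation per group. In the weather example
it amounts to $0.027\le0.029$ (Appendix~\ref{app:weather}).

\section{Related Work}\label{sec:related}
The link between maximum entropy and worst-case loss goes back to
\citet{topsoe1979} for the log-loss, and \citet{gd2004} developed it for general
losses. Saddle point theorems in the presence of features were given by
\citet[Theorem~3.1]{gh2011} and \citet[Theorem~1.A]{ft2016}, and \citet{tm2024}
obtain a version for group distributional robustness. More recently,
\citet{wf2026} have given a minimax account of the von Neumann entropy.

The proof of \citet[Appendix~A.5]{fw2024} belongs to this tradition. It forms a
new decision problem whose actions are tuples of the original ones, takes a
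possibly randomized saddle point from Theorem~5.2 of \citet{gd2004}, and uses
uniqueness to exclude randomization. Two further lemmas translate the
recommendations and the entropy back into the language of forecasts. Our set
$\mS$ plays the part of their tuples. Since it consists of the scores of actual
forecasts, however, nothing has to be translated. And since we never randomize,
we need no minimax theorem.

The simplest earlier arguments that we know of also avoid the minimax theorem.
They perturb a least favorable probability along a segment, under a regularity
hypothesis. \citet{vp1984} do this for general games; see also
\citet[Section~6]{gd2004} and, for conditional entropy,
\citet[Theorem~1.B]{ft2016}. In our notation, this type of argument has three
steps. First, introduce the score $Z_t$ of $P_t(\cdot|X)$ for every $t\in(0,1)$,
and deduce $\E_P[Z_t]\le h$ from
\[
  h\ge H_\ell(P_t|X)=(1-t)\,\E_{P^*}[Z_t]+t\,\E_P[Z_t]\ge(1-t)h+t\,\E_P[Z_t].
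\]
Second, establish that $\E_P[Z_t]\to\E_P[Z]$ as $t\to0$. Third, pass to the
limit. The cited theorems take the second step, or a related regularity property,
as a hypothesis. With finitely many actions it is not automatic, because Bayes
rules jump; for this reason \citet{ft2016} turn to their saddle point theorem for
the $0$--$1$ loss. Under the assumptions of Proposition~\ref{prop:main} the second
step can be supplied, by noting that the finitely many strict inequalities which
single out $Z$ at $P^*$ persist nearby. But once these inequalities are written
as comparisons with the constant $h$, their persistence already proves the
result. The family $Z_t$, the displayed estimate and the limit all disappear, and
we never need to know which actions $P_t$ recommends.

The mixing step \eqref{eq:mix} is the one by which \citet{loomis1946} deletes a
slack row from a matrix game; \citet[Section~5]{vs2024} gives a modern account.
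Loomis goes on to an induction on the size of the game, with mixed strategies for
both players, and none of that is needed here. In optimization, the same step
shows that slack constraints can be dropped from a convex program, and it is an
elementary relative of the theorem of \citet{danskin1967} on derivatives of a
minimum. We claim no novelty for the step itself.

\section{Discussion}\label{sec:discussion}
In the proof through the minimax theorem, uniqueness of the recommendations is
used late, to turn a randomized action into an ordinary one. When it is used at
the outset, in the form \eqref{eq:strict}, it does two jobs. It bounds every
competitor of $f^*$ from below, and it provides the slack from which the upper
bound for $f^*$ follows.

The argument depends on the finiteness of $\mS$, which is part of the setting of
\citet{fw2024}. It does not replace the theorems of Section~\ref{sec:related}
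where these reach further, namely to infinite action spaces and to ties that are
resolved by randomization.

\appendix
\section{Appendix}

\subsection{An Example on Convexity and Uniqueness}\label{app:hypotheses}
Let $\Omega=\{\omega_1,\omega_2\}$ with $X$ constant, and identify a probability
$P$ with $p=P(\{\omega_2\})$. Let $\mP=\{0,1\}$, so that $\cobar(\mP)=[0,1]$.
Take two actions $a$ and $b$ with loss vectors $(1,3)$ and $(2,0)$. Their upper
expected losses are $3$ and $2$, and the forecast $p=1$ recommends $b$, so
$\ipscore(\ell,\mP)=2$. The entropy of $p$ is $\min(1+2p,\,2-2p)$.

Over $\mP$ itself, the entropy is largest at $p=0$, which uniquely recommends the
suboptimal action $a$. So the convex hull is needed. Over $[0,1]$, the entropy is
largest at $p=1/4$, where the two actions tie with expected loss $3/2<2$. So
\eqref{eq:main} can fail without uniqueness, however the tie is resolved.

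\subsection{Proof of Proposition~\ref{prop:propriety}}\label{app:propriety}
\begin{proof}
Since $\Delta^k$ is infinite and $\mA$ is finite, two distinct probabilities $P$
and $P'$ recommend the same action $a$. This action minimizes the expected loss
under both of them, and therefore minimizes the larger of the two expected
losses. For $\mP=\{P,P'\}$ this gives
\[
  \Rup_\mP(S_\ell(P,\omega))=\Rup_\mP(\ell(a,\cdot))
  =\min_{b\in\mA}\Rup_\mP(\ell(b,\cdot))=\Rup_\mP(S_\ell(\mP,\omega)).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}\label{app:test}
\begin{proof}
If $P^\circ$ maximizes the entropy, then $\Rup_\mP(Z)=\E_{P^\circ}[Z]$ by
Proposition~\ref{prop:main}. Conversely, assume that
$\Rup_\mP(Z)\le\E_{P^\circ}[Z]$, and let $P\in\cobar(\mP)$. At every $x$ with
$P(X=x)>0$, the forecast $P(\cdot|X)$ recommends an action of least conditional
expected loss under $P$. Together with \eqref{eq:hull}, this yields
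\[
  H_\ell(P|X)\le\E_P[Z]\le\Rup_\mP(Z)\le\E_{P^\circ}[Z]=H_\ell(P^\circ|X).\qedhere
\]
\end{proof}

\subsection{The Weather Example}\label{app:weather}
The data are those of \citet[Appendix~A.6]{fw2024}. An umbrella on a dry day
costs $0.1$, rain without an umbrella costs $0.9$, and the other outcomes cost
nothing. Let $\mP=\{P^1,P^2\}$, where
\[
\begin{array}{c|ccc}
 & \text{cloudy} & \text{rain given cloudy} & \text{rain given sunny}\\ \hline
P^1 & 0.4 & 0.95 & 0.05\\
P^2 & 0.9 & 0.85 & 0.15
\end{array}
\]
The forecast $P^1(\cdot|X)$ uniquely recommends an umbrella on cloudy days
(expected loss $0.005$ against $0.855$) and none on sunny days ($0.045$ against
$0.095$). Under $P^2$, the same two actions have conditional expected losses
$0.015$ and $0.135$. The score $Z$ of this forecast therefore satisfies
\[
  \E_{P^2}[Z]=0.9\cdot0.015+0.1\cdot0.135=0.027
  \le0.029=0.4\cdot0.005+0.6\cdot0.045=\E_{P^1}[Z].
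\]
By Proposition~\ref{prop:test}, $P^1$ maximizes the entropy, and by
Proposition~\ref{prop:main}, $f^*=P^1(\cdot|X)$ is optimal. However,
\[
  \E_{P^2}\bigl[Z-\E_{f^*(X)}[Z]\bigr]
  =0.027-(0.9\cdot0.005+0.1\cdot0.045)=0.018>0,
\]
so $f^*$ is not sub-calibrated.\footnote{\citet{fw2024} report $0.011$ for this
quantity. Their conclusion depends only on its sign.}

\end{document}
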